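\documentclass[12pt]{article}
\usepackage[top=27mm, bottom=27mm, left=22mm, right=22mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}

\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\title{Long quaternary and octal codes with lower redundancy than BCH codes, and related results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed prime power $q$ and a fixed distance $d$, BCH codes of length $n$ have redundancy about $(1-1/q)\,d\log_q n$, while the Hamming bound requires about $\frac12 d\log_q n$. To the best of our knowledge, the factor $1-1/q$ has not been lowered for any $q$ as $d$ grows, by linear or nonlinear codes. We lower it from $3/4$ to $2/3$ for $q=4$, and from $7/8$ to $6/7$ for $q=8$. In particular, for all $n\ge d\ge4$ we construct a quaternary code of distance at least $d$ and size at least $4^n/(12n)^{\lfloor 2(d-1)/3\rfloor}$. The codes are linear, explicit and efficiently decodable.

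We also show that the exponent $\lfloor 2(d-1)/3\rfloor$ is optimal among quaternary linear codes that are defined by a fixed algebraic variety and have distance at least $d$ over every extension field. Over seven symbols, for infinitely many $d$, we obtain nonlinear codes that are larger by a factor $\Omega(n)$ than every linear family of this kind.

As applications, we obtain long qubit stabilizer codes of fixed distance $d$ with redundancy at most $\lfloor 2(d-1)/3\rfloor\log_2 n+O_d(1)$, and $k$-wise independent distributions on four symbols with support size $O_k(n^{\lfloor 2k/3\rfloor})$.
\end{abstract}

\section{Introduction}

How much redundancy is needed to correct a given number of errors in a long word? For binary words the leading term has been known since the discovery of BCH codes. For larger alphabets it is unknown, and when the number of errors is large compared with the alphabet size, the benchmark is still the nonbinary BCH construction of Gorenstein and Zierler \cite{GZ61} from 1961. In this paper we improve on it by a constant factor for alphabets of size four and eight.

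We first fix some terminology. A $q$-ary {\it code} of length $n$ is a set $C$ of words of length $n$ over an alphabet of size $q$. Its {\it distance} is the smallest Hamming distance between two of its words, and its {\it redundancy} is $n-\log_q|C|$. Let $A_q(n,d)$ be the largest size of such a code with distance at least $d$. The following quantity is taken from \cite{YD04}.

\begin{definition}
For integers $q\ge2$ and $d\ge3$, the {\it redundancy coefficient} is
$$c(q,d)=\liminf_{n\to\infty}\frac{n-\log_q A_q(n,d)}{\log_q n}.$$
\end{definition}

Thus, lowering the coefficient by one corresponds to multiplying the size of the code by about $n$.

\paragraph{Codes of fixed distance.} The Hamming bound and the extended BCH codes give the two classical estimates.

\begin{theorem}[see \cite{MS77,YD04}]\label{thm:old}
For every prime power $q$ and every $d\ge3$,
\begin{equation}\label{eq:bch}
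\Big\lfloor\frac{d-1}{2}\Big\rfloor\le c(q,d)\le\Big\lceil\frac{(q-1)(d-2)}{q}\Big\rceil=\Big\lfloor\Big(1-\frac1q\Big)(d-1)\Big\rfloor .
\end{equation}
\end{theorem}

The two sides agree when $q=2$ or $d=3$. Several constructions beat the upper bound at small distances. For example, $c(4,5)=2$ by Gevorkyan, Avetisyan and Tigranyan \cite{GAT75} and by Dumer and Zinoviev \cite{DZ78}, and Dumer \cite{Dum95} proved that $c(q,5)\le7/3$ and $c(q,6)\le3$ for all $q$. Dumer also asked whether the BCH bound can be improved at larger distances \cite[Open Problem 2]{Dum95}. Yekhanin and Dumer answered this for large alphabets.

\begin{theorem}[Theorem 1 in \cite{YD04}]\label{thm:YD}
For all $q\ge2$ and $d\ge3$, we have $c(q,d)\le d-3+\frac{1}{d-2}$.
\end{theorem}

This improves \eqref{eq:bch} only when $d\le q+1$, and then by less than one.

\paragraph{Linear and nonlinear codes.} Goldberg, Shangguan and Tamo \cite{GST21} showed that nonlinear codes can be much larger than all linear codes in list-decoding, and drew attention to the corresponding problem for unique decoding. Fixed distance is a natural setting for that problem. Recently, Yekhanin \cite{Yek26} constructed nonlinear fixed-distance codes from Behrend-type sets, and showed that at distance four, for every prime power $q>2$, they attain a coefficient that no linear family can. To compare the two classes at larger distances, one would first like to know whether BCH codes are close to optimal in either of them.

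\begin{question}\label{que:main}
Is there a prime power $q$ for which $\limsup_{d\to\infty}c(q,d)/d<1-1/q$? If so, can this be achieved by linear codes?
\end{question}

\subsection{Summary of main results}

For $d\ge4$, put
\begin{equation}\label{eq:J}
J_4(d)=\Big\lfloor\frac{2(d-1)}{3}\Big\rfloor,\qquad
J_8(d)=\begin{cases}\lfloor 6(d-1)/7\rfloor-1&\text{if } d\equiv0,6\pmod 7,\\ \lfloor 6(d-1)/7\rfloor&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{Improved redundancy over four and eight symbols.} We answer both parts of Question \ref{que:main} affirmatively. To the best of our knowledge, no earlier construction improved the ratio $1-1/q$ for any $q$. The formal statement is Theorem \ref{thm:main}, which gives the following for all $n\ge d\ge4$.

\begin{itemize}
\item There is an explicit linear code over $\F_4$ of length $n$, distance at least $d$ and size at least $4^n/(12n)^{J_4(d)}$. Hence
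$$c(4,d)\le\lfloor 2(d-1)/3\rfloor.$$
As $d$ grows, this removes a third of the gap in \eqref{eq:bch}. It improves both Theorems \ref{thm:old} and \ref{thm:YD} for $d=8,9$ and all $d\ge11$, and for $d=5$ it recovers $c(4,5)=2$.

\item There is an explicit linear code over $\F_8$ of length $n$, distance at least $d$ and size at least $8^n/(56n)^{J_8(d)}$. Hence $c(8,d)\le J_8(d)\le 6(d-1)/7$.
\end{itemize}

Both families correct $\lfloor(d-1)/2\rfloor$ errors with $O(nd)$ field operations (Proposition \ref{prop:decoding}). The distance may grow with the length: the quaternary codes exceed the Gilbert bound whenever $d<n^{1/3}/2$ (Corollary \ref{cor:GV}). Table \ref{tab:values} lists some values of the coefficients.

\begin{table}[h]
\centering
\begin{tabular}{|l|ccccccc|}
\hline
$d$ & 8 & 9 & 13 & 14 & 20 & 57 & 101\\
\hline
Hamming lower bound & 3 & 4 & 6 & 6 & 9 & 28 & 50\\
\hline
$q=4$, BCH & 5 & 6 & 9 & 9 & 14 & 42 & 75\\
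$q=4$, this paper & 4 & 5 & 8 & 8 & 12 & 37 & 66\\
\hline
$q=8$, BCH & 6 & 7 & 10 & 11 & 16 & 49 & 87\\
$q=8$, this paper & 6 & 6 & 9 & 10 & 15 & 48 & 85\\
\hline
\end{tabular}
\caption{Bounds on the redundancy coefficient $c(q,d)$.}
\label{tab:values}
\end{table}

The idea for $q=4$ is as follows. Replace each symbol by a word of the binary even-weight code of length three, and place the three bits on a coset of $\F_4^*$ in a large field. An error of weight $w$ becomes a binary error of weight $2w$, which is detected by $2w$ consecutive power sums. The sums of even index need not be checked, because the word is binary. The sums of index divisible by three vanish, because of the placement of the bits. About $2w\cdot\frac12\cdot\frac23=\frac23w$ checks remain.

\begin{remark}
The description of binary cyclic codes of composite length as concatenated codes is classical; see Berlekamp and Justesen \cite{BJ74} and Jensen \cite{Jen85}. It is usually used to bound the distance of the binary code by that of the nonbinary outer code. We use it in the opposite direction.
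\end{remark}

\paragraph{A lower bound for algebraic families.} The parity-check columns of an extended BCH code are the points of one fixed curve over larger and larger fields, and the distance guarantee holds over all these fields. The same is true of our quaternary codes. In Theorem \ref{thm:lower} we consider any family obtained in this way from an absolutely irreducible variety over $\F_q$, where $q=p^s$ and $p$ is prime. We show that its redundancy is at least
$$\Big\lfloor\Big(1-\frac{1}{s(p-1)+1}\Big)(d-1)\Big\rfloor\log_q n-O(1).$$
For prime $q$ this is attained by BCH codes, and for $q=4$ it is attained by our codes at every $d\ge4$. The bound is restricted to these families. It does not determine $c(4,d)$, and we obtain no improvement of the ratio $1-1/q$ for $q\ne4,8$.

\paragraph{Nonlinear codes over seven symbols.} Discarding one symbol from our octal codes gives $c(7,d)\le\lfloor6(d-1)/7\rfloor-1$ for all $d\ge6$ with $d\equiv0,6\pmod7$. These codes are larger, by a factor $\Omega(n)$, than those of every algebraic family over $\F_7$ in the above sense (Proposition \ref{prop:seven}). This is a separation at infinitely many distances, although only from a subclass of the linear codes.

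\paragraph{Quantum codes and limited independence.} Long qubit stabilizer codes of fixed distance $d$ built from quaternary BCH codes have redundancy $(\frac34d+O(1))\log_2n$ \cite{CRSS98,AKS07}. We lower the coefficient to $\lfloor2(d-1)/3\rfloor$, at lengths within $O_d(\log^2n)$ of any large $n$ (Theorem \ref{thm:quantum}). We also lower the exponent in the size of a $k$-wise independent distribution on $\F_4^n$ from the BCH value $\lfloor3k/4\rfloor$ to $\lfloor2k/3\rfloor$ (Corollary \ref{cor:independence}).

\subsection{Organization}

Section \ref{sec:prelim} fixes notation and recalls the BCH argument. Section \ref{sec:construction} contains the constructions, and Section \ref{sec:lower} the lower bound for algebraic families. Section \ref{sec:seven} treats the alphabet of size seven. Section \ref{sec:applications} gives the two applications.

\section{Preliminaries and notations}\label{sec:prelim}

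For integers $a\le b$, possibly negative, the {\it interval} $[a,b]$ is the set $\{a,a+1,\ldots,b\}$, and $[n]=[1,n]$. The weight $\wt(x)$ of a vector or function $x$ is the number of its nonzero values. The distance of a linear code is the least weight of a nonzero codeword, and the zero code has infinite distance.

For $q=2^s$, the trace $\Tr:\F_q\to\F_2$ is given by
$$\Tr(z)=z+z^2+\cdots+z^{2^{s-1}}.$$
It is additive and takes the value $1$ exactly $q/2$ times. Since $q-1$ is odd, for every integer $e$ we have
\begin{equation}\label{eq:orth}
\sum_{\lambda\in\F_q^*}\lambda^e=\begin{cases}1&\text{if }(q-1)\mid e,\\0&\text{otherwise.}\end{cases}
\end{equation}

We use the BCH argument in the following form.

\begin{lemma}\label{lem:vandermonde}
Let $I$ be an interval, and let $b:\F_Q^*\to\F_Q$ satisfy $\sum_x b(x)x^j=0$ for all $j\in I$. Then $b=0$ or $\wt(b)>|I|$.
\end{lemma}

\begin{proof}
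Suppose that the support of $b$ is $\{x_1,\ldots,x_w\}$ with $1\le w\le|I|$, and let $j_0=\min I$. The first $w$ equations say that the nonzero vector $(b(x_i)x_i^{j_0})_{i\in[w]}$ is in the kernel of the Vandermonde matrix of $x_1,\ldots,x_w$. This matrix is invertible, a contradiction.
\end{proof}

\section{Improved redundancy over four and eight symbols}\label{sec:construction}

The goal of this section is the following theorem, in which $J_q(d)$ is given by \eqref{eq:J}.

\begin{theorem}\label{thm:main}
Let $q\in\{4,8\}$, let $n\ge d\ge4$, and put $m=\lceil\log_q((q-1)n+1)\rceil$. There is an explicit linear code $C\subseteq\F_q^n$ with distance at least $d$ and redundancy at most $mJ_q(d)$. In particular,
$$A_4(n,d)\ge\frac{4^n}{(12n)^{J_4(d)}}\qquad\text{and}\qquad A_8(n,d)\ge\frac{8^n}{(56n)^{J_8(d)}}.$$
\end{theorem}

\subsection{The binary lift}\label{subsec:lift}

In this subsection $q=2^s$ with $s\ge2$, and $Q=q^m$ satisfies $(Q-1)/(q-1)\ge n$. Choose $u_1,\ldots,u_n\in\F_Q^*$ in distinct cosets of $\F_q^*$. For instance, one may take $u_i=g^{i-1}$, where $g$ generates $\F_Q^*$.

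For $c\in\F_q^n$, define its {\it lift} $\hat c:\F_Q^*\to\F_2$ by
$$\hat c(\lambda u_i)=\Tr(c_i/\lambda)\qquad(i\in[n],\ \lambda\in\F_q^*),$$
and by $\hat c=0$ on the remaining cosets. For every integer $j$, put
$$S_j(c)=\sum_{x\in\F_Q^*}\hat c(x)x^j\in\F_Q .$$

\begin{lemma}\label{lem:lift}
The map $c\mapsto\hat c$ is additive, and for all $c\in\F_q^n$ and $j\in\mathbb Z$ the following hold.
\begin{enumerate}
\item $\wt(\hat c)=\frac q2\wt(c)$.
\item $S_{2j}(c)=S_j(c)^2$.
\item If $j\equiv2^a\pmod{q-1}$ for some $a\in[0,s-1]$, then $S_j(c)=\sum_{i=1}^n c_i^{2^a}u_i^j$. Otherwise $S_j(c)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Additivity follows from that of the trace. If $c_i=0$, then $\hat c$ vanishes on the coset of $u_i$. If $c_i\ne0$, then $c_i/\lambda$ runs over $\F_q^*$ as $\lambda$ does, so $\hat c$ has weight $q/2$ on this coset. This proves the first item. The second holds because squaring is additive and $\hat c(x)^2=\hat c(x)$.

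For the third item, expand the trace:
$$S_j(c)=\sum_{i=1}^n\sum_{\lambda\in\F_q^*}\Tr(c_i/\lambda)(\lambda u_i)^j
=\sum_{a=0}^{s-1}\Big(\sum_{\lambda\in\F_q^*}\lambda^{j-2^a}\Big)\sum_{i=1}^n c_i^{2^a}u_i^j .$$
The numbers $1,2,\ldots,2^{s-1}$ are distinct modulo $q-1$, so \eqref{eq:orth} gives the result.
\end{proof}

The last two items suggest checking only the indices in the set
$$E_q=\{j\in\mathbb Z:\ j\text{ is odd and } j\equiv2^a\ (\mathrm{mod}\ q-1)\text{ for some }a\in[0,s-1]\}.$$

\begin{proposition}\label{prop:general}
Let $I$ be an interval such that $I\cup\{0\}$ is also an interval and $|I|\ge\frac q2(d-1)$. Then
$$C(I)=\{c\in\F_q^n:\ S_j(c)=0\text{ for all }j\in I\cap E_q\}$$
is an $\F_q$-linear code with redundancy at most $m|I\cap E_q|$ and distance at least $d$. Moreover, every $c\in C(I)$ satisfies $S_j(c)=0$ for all $j\in I$.
\end{proposition}

\begin{proof}
For $j\in E_q$, the map $S_j:\F_q^n\to\F_Q$ is additive, and by Lemma \ref{lem:lift} it satisfies $S_j(\mu c)=\mu^{2^a}S_j(c)$ for all $\mu\in\F_q$, where $j\equiv2^a\pmod{q-1}$. Its kernel is therefore an $\F_q$-subspace of index at most $Q=q^m$. This proves the linearity and the bound on the redundancy.

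Now let $c\in C(I)$ and $j\in I$. If $j=0$, then $S_j(c)=0$ by the third item of Lemma \ref{lem:lift}, since $q-1\ge3$ is odd and so divides no power of two. Otherwise write $j=2^ej'$ with $j'$ odd. The integer $j'$ is nonzero and lies between $0$ and $j$, so $j'\in I$. If $j'\in E_q$, then $S_{j'}(c)=0$ by the definition of the code. If $j'\notin E_q$, then $S_{j'}(c)=0$ by the third item. In both cases the second item gives $S_j(c)=S_{j'}(c)^{2^e}=0$.

Finally, if $c\ne0$, then $\hat c\ne0$, and Lemma \ref{lem:vandermonde} yields
$$\frac q2\wt(c)=\wt(\hat c)>|I|\ge\frac q2(d-1).$$
Hence $\wt(c)\ge d$.
\end{proof}

\subsection{The choice of the interval}\label{subsec:interval}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the choice of $m$ we have $(q^m-1)/(q-1)\ge n$, so Proposition \ref{prop:general} applies. It suffices to find an interval $I$ with $|I|=\frac q2(d-1)$ and $|I\cap E_q|=J_q(d)$, such that $I\cup\{0\}$ is an interval. All the intervals below have a negative left endpoint and a right endpoint of at least $-1$, so they satisfy the last condition.

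\vspace{0.2cm}
{\bf Four symbols:} Here $E_4=\{j:\ j\equiv1,5\pmod6\}$. Take
$$I=[-4,\,2d-7],$$
which has $2(d-1)$ elements. For $d=4,5$ we have $I\cap E_4=\{-1,1\}$, and for $d=6$ we have $I\cap E_4=\{-1,1,5\}$. These sets have size $J_4(d)$. Replacing $d$ by $d+3$ appends six consecutive integers to $I$, two of which are in $E_4$, and it increases $J_4(d)$ by two. Thus $|I\cap E_4|=J_4(d)$ for all $d\ge4$.

\vspace{0.2cm}
{\bf Eight symbols:} Here $E_8=\{j:\ j\equiv1,9,11\pmod{14}\}$. Take
$$I=\begin{cases}[-16,\,4d-21]&\text{if }7\mid d,\\ [-12,\,4d-17]&\text{otherwise,}\end{cases}$$
which has $4(d-1)$ elements. The first seven cases are as follows.
$$\begin{array}{c|c|l|c}
d&I&I\cap E_8&J_8(d)\\ \hline
4&[-12,-1]&-5,-3&2\\
5&[-12,3]&-5,-3,1&3\\
6&[-12,7]&-5,-3,1&3\\
7&[-16,7]&-13,-5,-3,1&4\\
8&[-12,15]&-5,-3,1,9,11,15&6\\
9&[-12,19]&-5,-3,1,9,11,15&6\\
10&[-12,23]&-5,-3,1,9,11,15,23&7
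\end{array}$$
Replacing $d$ by $d+7$ appends $28$ consecutive integers to $I$, six of which are in $E_8$, and it increases $J_8(d)$ by six. Thus $|I\cap E_8|=J_8(d)$ for all $d\ge4$.

\vspace{0.2cm}
The definition of $m$ also gives $q^{m-1}\le(q-1)n$. Therefore
$$|C(I)|\ge q^{n-mJ_q(d)}\ge q^n/(q(q-1)n)^{J_q(d)},$$
which is the last assertion of the theorem.
\end{proof}

For example, take $q=4$ and $d=8$. Then $I\cap E_4=\{-1,1,5,7\}$. After squaring the checks of index $-1$ and $5$, the code is given by the four equations
$$\sum_ic_iu_i^{-2}=\sum_ic_iu_i=\sum_ic_iu_i^{10}=\sum_ic_iu_i^{7}=0$$
over $\F_Q$. The extended BCH code of the same designed distance uses five equations over $\F_Q$ and a parity check.

\begin{remark}\label{rem:other-q}
For $q=2^s$, the set $E_q$ has density $\frac{s}{2(q-1)}$. Proposition \ref{prop:general} therefore gives the coefficient $\frac{sq}{4(q-1)}d+O_q(1)$. The ratio $\frac{sq}{4(q-1)}$ equals $2/3$, $6/7$ and $16/15$ for $q=4,8,16$, and it exceeds one for all $q\ge16$. This is why Theorem \ref{thm:main} is stated for two alphabets only.
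\end{remark}

\subsection{Decoding and growing distance}

The lift also reduces decoding to a standard computation.

\begin{proposition}\label{prop:decoding}
The codes of Theorem \ref{thm:main} can be decoded from $\lfloor(d-1)/2\rfloor$ errors with $O(nd)$ operations in $\F_Q$.
\end{proposition}

\begin{proof}
Let $y=c+e$, where $c\in C(I)$ and $\wt(e)\le(d-1)/2$. By Proposition \ref{prop:general}, $S_j(e)=S_j(y)$ for every $j\in I$, and these $O(d)$ values can be computed with $O(nd)$ operations. They are $|I|$ consecutive power sums of $\hat e$, and $\wt(\hat e)\le|I|/2$. From them the Berlekamp--Massey algorithm \cite{Mas69} finds, with $O(d^2)$ operations, the monic polynomial whose roots form the support of $\hat e$. Evaluating it at the $(q-1)n$ points $\lambda u_i$ determines the binary function $\hat e$. Since the lift is injective on each coordinate, this determines $e$.
\end{proof}

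Let $V(n,d-1)=\sum_{i\le d-1}\binom ni3^i$. The Gilbert bound guarantees a quaternary code of distance at least $d$ and size at least $4^n/V(n,d-1)$.

\begin{corollary}\label{cor:GV}
For $n\ge d\ge4$, the quaternary code $C$ of Theorem \ref{thm:main} satisfies
$$|C|\ge\Big(\frac{n^{1/3}}{2d}\Big)^{d-1}\frac{4^n}{V(n,d-1)}.$$
\end{corollary}

\begin{proof}
We have $V(n,d-1)\ge(3n/d)^{d-1}$. Also $(12n)^{J_4(d)}\le(6n^{2/3})^{d-1}$, because $12^{2/3}<6$. Divide the first estimate by the second.
\end{proof}

The same calculation with the BCH exponent $\frac34(d-1)$ gives a gain only for $d=O(n^{1/4})$.

\section{A lower bound for algebraic families}\label{sec:lower}

In this section $q=p^s$ is any prime power, with $p$ prime, and $K$ is the algebraic closure of $\F_q$. Two nonzero vectors in $K^N$ are called {\it proportional} if one is a multiple of the other by an element of $\F_q^*$.

\begin{definition}\label{def:algebraic}
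Let $X\subseteq K^N$ be an absolutely irreducible affine variety of positive dimension, defined over $\F_q$. For $m\ge1$, choose representatives $x^1,\ldots,x^{n_m}$ of the proportionality classes of the nonzero points of $X(\F_{q^m})$, and put
$$C_m(X)=\Big\{c\in\F_q^{n_m}:\ \sum_ic_ix^i=0\Big\}.$$
We call $(C_m(X))_{m\ge1}$ an {\it algebraic family of distance $d$} if $C_m(X)$ has distance at least $d$ for every $m$.
\end{definition}

The extended BCH codes form such a family, with $X=\{(1,x,\ldots,x^{d-2}):x\in K\}$.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $D=s(p-1)+1$. In every algebraic family of distance $d$ over $\F_q$, the redundancy of $C_m(X)$ is at least
$$\Big\lfloor\Big(1-\frac1D\Big)(d-1)\Big\rfloor\log_qn_m-O(1)$$
as $m\to\infty$. The implied constant depends only on $q$, $d$ and $X$.
\end{theorem}

We need two standard facts from algebraic geometry and one elementary lemma.

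\begin{lemma}[see {\cite[Exercises II.3.7 and II.3.22]{Har77}}]\label{lem:fibre}
Let $Y$ be an irreducible variety over $K$, and let $\Phi:Y\to K^N$ be a morphism. If some fibre of $\Phi$ has an isolated point, then there are a nonempty open set $U\subseteq Y$ and an integer $B$ such that $\Phi$ is at most $B$-to-one on $U$.
\end{lemma}

\begin{lemma}[Lang, Weil \cite{LW54}]\label{lem:LW}
Let $Q=q^m\to\infty$. A fixed absolutely irreducible variety of dimension $a$ defined over $\F_q$ has $(1+o(1))Q^a$ points over $\F_Q$. A fixed closed subset of an affine space over $K$, of dimension at most $b$, has $O(Q^b)$ points with coordinates in $\F_Q$.
\end{lemma}

A sequence in $\F_q$ is a {\it minimal zero-sum sequence} if its sum is zero and no nonempty proper subsequence has sum zero. The number $D$ is the largest length of such a sequence, known as the Davenport constant \cite{Ols69}. We use only the easy direction.

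\begin{lemma}\label{lem:zero-sum}
For every $r\in[2,D]$, there is a minimal zero-sum sequence of length $r$ in $\F_q$.
\end{lemma}

\begin{proof}
List each element of an $\F_p$-basis of $\F_q$ exactly $p-1$ times. No nonempty subsequence of this list has sum zero. Take $r-1$ of its terms and append the negative of their sum. If a nonempty proper subsequence had sum zero, so would its complement. One of the two omits the appended term, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Every finite set of points of $X$ is defined over some $\F_{q^m}$. Hence the assumption on the distance implies the following.
\begin{quote}
$(*)$ Every set of at most $d-1$ nonzero, pairwise non-proportional points of $X$ is linearly independent over $\F_q$.
\end{quote}

Split $d-1$ into parts of size $D$ and at most one smaller part, and discard the smaller part if it equals one. This gives integers $r_1,\ldots,r_g\in[2,D]$ with $\sum_ir_i\le d-1$ and
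$$M:=\sum_{i=1}^g(r_i-1)=d-1-\Big\lceil\frac{d-1}{D}\Big\rceil=\Big\lfloor\Big(1-\frac1D\Big)(d-1)\Big\rfloor .$$
For each $i\in[g]$, fix a minimal zero-sum sequence $\beta_{i,0},\ldots,\beta_{i,r_i-1}$. Write the points of $X^M$ as $y=(y^{i,h})$, where $i\in[g]$ and $h\in[r_i-1]$, and define
$$\Phi:X^M\to K^N,\qquad\Phi(y)=\sum_{i=1}^g\sum_{h=1}^{r_i-1}\beta_{i,h}\,y^{i,h}.$$

\begin{claim}\label{claim:isolated}
Some fibre of $\Phi$ has an isolated point.
\end{claim}

Assume the claim for the moment, and put $a=\dim X$ and $Q=q^m$. The variety $X^M$ is absolutely irreducible of dimension $aM$. By Lemma \ref{lem:fibre}, $\Phi$ is at most $B$-to-one outside a closed subset of smaller dimension. By Lemma \ref{lem:LW}, it therefore takes at least $(1-o(1))Q^{aM}/B$ values on $X(\F_Q)^M$.

All these values lie in the $\F_q$-span of $x^1,\ldots,x^{n_m}$. This span has $q^{\rho}$ elements, where $\rho$ is the redundancy of $C_m(X)$. Since $n_m\le|X(\F_Q)|=(1+o(1))Q^a$, we obtain $q^\rho\ge(1-o(1))n_m^M/B$. Taking logarithms proves the theorem.
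\end{proof}

\begin{proof}[Proof of Claim \ref{claim:isolated}]
The set $X$ is infinite and proportionality classes are finite, so we can choose nonzero, pairwise non-proportional points $v^1,\ldots,v^g\in X$. Let $z\in X^M$ be given by $z^{i,h}=v^i$. For every $y\in X^M$, we also write $y^{i,0}=v^i$. Since $\sum_{h\ge0}\beta_{i,h}=0$ for each $i$, the equation $\Phi(y)=\Phi(z)$ is equivalent to
\begin{equation}\label{eq:fibre}
\sum_{i=1}^g\sum_{h=0}^{r_i-1}\beta_{i,h}\,y^{i,h}=0 .
\end{equation}

Let $\Omega\subseteq X^M$ be defined by the following conditions, in which $h$ and $h'$ may be zero:
\begin{itemize}
\item $y^{i,h}\ne0$;
\item $y^{i,h}\ne\lambda y^{i',h'}$ whenever $i\ne i'$ and $\lambda\in\F_q^*$;
\item $y^{i,h}\ne\lambda y^{i,h'}$ whenever $\lambda\in\F_q^*\setminus\{1\}$.
\end{itemize}
There are finitely many conditions, so $\Omega$ is Zariski open, and it contains $z$.

Suppose that $y\in\Omega$ satisfies \eqref{eq:fibre}. The distinct points among the $y^{i,h}$ are nonzero and pairwise non-proportional, and there are at most $d-1$ of them. By $(*)$, the total coefficient of each of them in \eqref{eq:fibre} is zero. Fix $i$ and consider the point $v^i$. It occurs only among the terms with first index $i$, so
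$$\sum_{h:\ y^{i,h}=v^i}\beta_{i,h}=0.$$
This sum includes $h=0$. By minimality it includes every $h\in[0,r_i-1]$. As this holds for all $i$, we get $y=z$. Thus $z$ is the only point of its fibre in the open set $\Omega$.
\end{proof}

\begin{corollary}\label{cor:optimal}
For every $d\ge4$, there is an algebraic family of distance $d$ over $\F_4$ with redundancy $\lfloor2(d-1)/3\rfloor\log_4n_m+O(1)$, and no such family has a smaller leading coefficient.
\end{corollary}

\begin{proof}
For $q=4$ we have $D=3$, so the lower bound is Theorem \ref{thm:lower}. For the construction, let $I=[-4,2d-7]$. For $j\in I\cap E_4$, put $e_j=j$ if $j\equiv1\pmod6$, and $e_j=2j$ if $j\equiv5\pmod6$. By Lemma \ref{lem:lift}, the equation $S_j(c)=0$ is equivalent to $\sum_ic_iu_i^{e_j}=0$. Let
$$X=\{(x^{e_j})_{j\in I\cap E_4}:\ x\in K^*\}.$$
The exponents include $1$ and $-2$, so $X$ is a closed curve, isomorphic over $\F_4$ to the punctured affine line. Every $e_j$ is congruent to $1$ modulo $3$. Hence the points given by $x$ and $x'$ are proportional exactly when $x/x'\in\F_4^*$. It follows that $C_m(X)$ is the code $C(I)$ of length $n_m=(4^m-1)/3$. By Proposition \ref{prop:general} and the count in Section \ref{subsec:interval}, it has distance at least $d$ and redundancy at most $mJ_4(d)$ for every $m$.
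\end{proof}

\begin{remark}
The restrictions in Definition \ref{def:algebraic} matter. The construction behind Theorem \ref{thm:YD} uses norm maps that depend on $m$, and for large $q$ it beats the bound of Theorem \ref{thm:lower}. Even within algebraic families, our results leave the best ratio for $q=8$ between $3/4$ and $6/7$.
\end{remark}

\section{Nonlinear codes outperform algebraic families over seven symbols}\label{sec:seven}

Over $\F_7$, Theorem \ref{thm:lower} shows that no algebraic family improves the BCH coefficient. Our octal codes have the same ratio $6/7$, but they save one further check in two residue classes of $d$. An alphabet-reduction argument of Gevorkyan (see \cite[Lemma 2]{YD04}) transfers this saving to seven symbols.

\begin{proposition}\label{prop:seven}
Let $d\ge6$ satisfy $d\equiv0$ or $6\pmod7$. Then for every $n\ge d$,
$$A_7(n,d)\ge\frac{7^n}{(56n)^{\lfloor6(d-1)/7\rfloor-1}}.$$
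Consequently, every algebraic family of distance $d$ over $\F_7$ satisfies $A_7(n_m,d)/|C_m(X)|=\Omega(n_m)$ as $m\to\infty$.
\end{proposition}

\begin{proof}
The octal code of Theorem \ref{thm:main} has at most $(56n)^{J_8(d)}$ cosets, each of distance at least $d$. They partition $(\F_8^*)^n$, so one of them contains at least $7^n/(56n)^{J_8(d)}$ words over the seven-element alphabet $\F_8^*$. This proves the first assertion. Theorem \ref{thm:lower} with $D=7$ gives $|C_m(X)|=O(7^{n_m}/n_m^{\lfloor6(d-1)/7\rfloor})$, and the second assertion follows.
\end{proof}

\section{Quantum codes and limited independence}\label{sec:applications}

{\bf Quantum codes:} An $[[n,k]]$ stabilizer code encodes $k$ qubits into $n$ qubits, and its redundancy is $n-k$. For $z\in\F_4$ write $\bar z=z^2$, and apply the bar entrywise to vectors and matrices. We use the following standard correspondence.

\begin{lemma}[Theorems 2 and 3 in \cite{CRSS98}]\label{lem:CRSS}
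Let $H$ be a matrix over $\F_4$ with $n$ columns and rank $\rho<n/2$. Suppose that $H\bar H^{T}=0$ and that $\ker H$ has distance at least $d$. Then there is an $[[n,n-2\rho]]$ stabilizer code of distance at least $d$.
\end{lemma}

Our parity-check matrices need not satisfy $H\bar H^T=0$. This can be repaired by deleting a few columns, following the shortening method of Rains \cite{Rai99}.

\begin{theorem}\label{thm:quantum}
Let $n\ge d\ge4$, put $r=J_4(d)\lceil\log_4(3n+1)\rceil$, and assume that $n>r^2+2r$. Then there is an $[[n',k]]$ stabilizer code of distance at least $d$ such that
$$n-r^2\le n'\le n\qquad\text{and}\qquad n'-k\le\Big\lfloor\frac{2(d-1)}{3}\Big\rfloor\log_2(12n).$$
\end{theorem}

\begin{proof}
Let $H$ be an $r\times n$ matrix whose kernel is the quaternary code of Theorem \ref{thm:main}, and let $h^1,\ldots,h^n$ be its columns. The matrices $G_i=h^i(\overline{h^i})^T$ lie in the space of Hermitian $r\times r$ matrices, which has dimension $r^2$ over $\F_2$. Choose from them a basis of their $\F_2$-span, and express $\sum_{i=1}^nG_i$ in this basis. This gives a set $T\subseteq[n]$ with $|T|\le r^2$ and $\sum_{i\notin T}G_i=0$.

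Delete the columns in $T$, and call the resulting matrix $H'$. It has $n'=n-|T|>2r$ columns and rank at most $r$, and $H'\overline{H'}^{\,T}=0$. Any $d-1$ or fewer of its columns are still linearly independent. Lemma \ref{lem:CRSS} gives a stabilizer code of distance at least $d$ with $n'-k\le2r\le J_4(d)\log_2(12n)$.
\end{proof}

For fixed $d$ we have $r=O(\log n)$, so the assumption holds for all large $n$.

\vspace{0.2cm}
\noindent{\bf Limited independence:} A distribution on $\F_q^n$ is {\it $k$-wise independent} if its restriction to every $k$ coordinates is uniform. The usual passage to the dual code (see, for example, \cite{ABI86}) gives the following.

\begin{corollary}\label{cor:independence}
For $3\le k<n$, there is an explicit subspace of $\F_4^n$ with at most $(12n)^{\lfloor2k/3\rfloor}$ elements on which the uniform distribution is $k$-wise independent.
\end{corollary}

\begin{proof}
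Apply Theorem \ref{thm:main} with $q=4$ and $d=k+1$, and take the row space of a parity-check matrix. It has at most $(12n)^{J_4(k+1)}$ elements. Any $k$ columns of the matrix are linearly independent, so the projection of the row space to the corresponding coordinates is a surjective linear map. It therefore sends the uniform distribution to the uniform distribution.
\end{proof}

\end{document}
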